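# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR PENALIZED DENSITY DECONVOLUTION WITH MIXING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $g$ is to be recovered from observations $Z_i=X_i+\varepsilon_i$, where $X_i$ has density $g$ and the law of the noise is known. Comte and Taupin showed that a penalized contrast estimator balances its squared bias against the penalty, for ordinary or super smooth noise and for independent or absolutely regular data. We give a short, self-contained proof, with the same penalties and the same mixing rate. It needs neither Talagrand's inequality, nor a coupling, nor the covariance inequality of Delyon and Viennet. In one boundary case of the independent framework the original statement requires a proviso, and we show by an example that it is false without one.

**Résumé**

Nous donnons une preuve courte et élémentaire de l'inégalité oracle de Comte et Taupin en déconvolution, pour des observations indépendantes ou β-mélangeantes. Elle n'utilise ni l'inégalité de Talagrand, ni couplage. Un contre-exemple montre que l'énoncé initial doit être précisé dans un cas limite.

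**Keywords and Phrases.** Absolute regularity. Bernstein inequality in Hilbert space. Density deconvolution. Model selection. Oracle inequality.

## 1. Introduction

Let $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where the $X_i$ have an unknown density $g$ and the noise, independent of the $X_i$, has a known density $f_\varepsilon$. The observations have density $h=g*f_\varepsilon$. One estimates $g$ by dividing their empirical characteristic function by that of the noise and discarding the high frequencies. The difficulty is to choose the cut-off from the data.

Pensky and Vidakovic (1999) obtained adaptive estimators by wavelet thresholding. Comte and Taupin, in the paper cited below as CT, select the cut-off by penalization. They prove an oracle inequality for independent data (their Theorem 3.1) and for β-mixing data (their Theorem 3.2). Following Birgé and Massart (1997), they apply the inequality of Talagrand (1996) to an empirical process. For dependent data they add the coupling of Berbee (1979) and Bryc (1982), and the covariance inequality of Delyon (1990) and Viennet (1997).

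This approach was continued by Comte, Rozenholc and Taupin (2006) and by Comte, Dedecker and Taupin (2008). Talagrand's inequality remains the tool in recent work on adaptive deconvolution, such as Scricciolo (2026). Duval and Kappus (2018) need only Hoeffding's inequality, but they study another selection rule and lose a logarithmic factor.

Our purpose is to prove both theorems of CT from first principles. Since the models are nested, Pythagoras' theorem reduces the problem to the deviations of $\|\hat g_m-g_m\|$, the norm of an average of bounded random vectors in $\mathbb L_2(\mathbb R)$. Each of the three tools above is then replaced by a few lines of computation.

- *Concentration.* We add the vectors one at a time and follow the function $(a^2+\|y\|^2)^{1/2}$ of the partial sum $y$. Concavity of the square root gives the required exponential bound (Lemma 4.1).
- *Dependence.* We replace blocks by independent copies one at a time. The definition of the mixing coefficients bounds the cost of each replacement.
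- *Covariances.* We keep the smaller of two immediate bounds on each covariance. This yields the constant that appears in the penalty of CT.

These devices have antecedents. Up to constants, Lemma 4.1 is a known consequence of Talagrand's inequality, and Janz (2026) derives a martingale inequality of the same kind from a log-determinant supermartingale. Our proof of it is closest to Rakhlin and Sridharan (2015), who dominate the norm of a martingale pathwise by a scalar martingale, and to Pinelis (1994), who argues by induction on a smooth function of the norm. Pinelis' Bernstein inequality itself is not enough here: it involves only the total variance, and would put a logarithm in the penalty for ordinary smooth noise.

Successive replacement of blocks is classical; see Yu (1994), and Mirzaei et al. (2025) for Hilbert spaces. We use it as in Lindeberg's method, charging each block only for the change it can cause. Splitting a sum of covariances into short and long lags is standard in kernel estimation under mixing. Pathwise bounds for nested models similar to (11) below appear in Comte and Johannes (2012).

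Section 2 sets up the problem and Section 3 states the results. Section 4 proves the two theorems. Section 5 contains two variance computations and the counterexample.

## 2. Description of the problem

### 2.1. Model and assumptions

We write $u^*(\xi)=\int e^{i\xi z}u(z)\,dz$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $\mathbb L_2(\mathbb R)$. The assumptions carry their labels from CT. Their **A5** concerns only a truncated variant of the estimator, which we do not discuss.

**A1** The $X_i$ all have density $g$, and the $\varepsilon_i$ all have density $f_\varepsilon$.

**A2** The sequence $(X_i)$ is independent of the sequence $(\varepsilon_i)$.

**A3** Each of the two sequences consists of independent variables.

**A3'** Each of the two sequences is absolutely regular.

**A4** $g\in\mathbb L_2(\mathbb R)$.

**A6** $f_\varepsilon^*$ is square-integrable and has no zero.

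**A7** $|f_\varepsilon^*(\xi)|\ge A_0(1+\xi^2)^{-\gamma/2}e^{-B|\xi|^\delta}$ for all $\xi$, where $A_0>0$ and $\gamma,B,\delta\ge0$, with $B=0$ if and only if $\delta=0$.

Note that $\|h\|\le\|f_\varepsilon\|$ and $\|h\|_\infty\le\|g\|\,\|f_\varepsilon\|<\infty$. A constant said to depend on $f_\varepsilon$ may depend on the parameters in **A7**.

For random elements $\zeta,\eta$, let $\beta(\zeta,\eta)=\sup_A|P_{(\zeta,\eta)}(A)-P_\zeta\otimes P_\eta(A)|$. Thus, if $\bar\eta$ is a copy of $\eta$ independent of $\zeta$,

$$|\mathbb E\,G(\zeta,\eta)-\mathbb E\,G(\zeta,\bar\eta)|\le 2\|G\|_\infty\,\beta(\zeta,\eta).\tag{1}$$

This is the only property of mixing that we use. The coefficients of the observations are $\beta_k=\sup_j\beta\big((Z_i)_{i\le j},(Z_i)_{i\ge j+k}\big)$, and we put

$$b_0=\sum_{k\ge0}\beta_k,\qquad b_1=\sum_{k\ge0}(1+k)\beta_k .$$

Since $Z_j$ has a density, $\beta_0=1$, so $b_0\ge1$.

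### 2.2. The projection spaces and the estimators

Let $D_m=2^m$. Let $S_m$ be the space of functions in $\mathbb L_2(\mathbb R)$ whose Fourier transform vanishes outside $[-\pi D_m,\pi D_m]$. Denote by $\Pi_m$ the orthogonal projection on $S_m$, and put $g_m=\Pi_mg$. The estimator $\hat g_m$ minimizes over $S_m$ the contrast

$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nu_t^*(Z_i),\qquad u_t(\xi)=\frac{t^*(-\xi)}{2\pi f_\varepsilon^*(\xi)}.$$

Define $k_m\in S_m$ by $k_m^*=\mathbb 1_{[-\pi D_m,\pi D_m]}/f_\varepsilon^*$. By Parseval's formula, $u_t^*(z)=\langle t,k_m(\cdot-z)\rangle$ for $t\in S_m$. Hence

$$\hat g_m=\frac1n\sum_{i=1}^nk_m(\cdot-Z_i),\qquad\gamma_n(\hat g_m)=-\|\hat g_m\|^2,\qquad\hat g_m=\Pi_m\hat g_{m'}\ \text{ for } m\le m'.\tag{2}$$

Moreover $\mathbb E\,k_m(\cdot-Z_i)=k_m*h=g_m$.

### 2.3. The aim of the study

The loss of $\hat g_m$ is $\|g-g_m\|^2+T_m$, where

$$T_m=\|\hat g_m-g_m\|^2=\frac1{n^2}\Big\|\sum_{i=1}^nY_i\Big\|^2,\qquad Y_i=k_m(\cdot-Z_i)-g_m .$$

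To measure the centered vectors $Y_i$, set $R=1$ if $\delta=0$ and $R=2B(\delta\wedge1)$ if $\delta>0$, and define

$$\lambda_1=\frac{(1+\pi^2)^\gamma}{\pi^\delta A_0^2R},\qquad L_m=B(\pi D_m)^\delta,$$

$$\Gamma_m=\lambda_1D_m^{2\gamma+1-\delta}e^{2L_m},\qquad w_m=\frac{(1+\pi^2)^\gamma}{A_0^2}D_m^{2\gamma}e^{2L_m}.$$

Lemma 5.1 gives

$$\|Y_i\|^2\le4\Gamma_m,\qquad\mathbb E\|Y_i\|^2\le\Gamma_m,\qquad\sup_{\|t\|\le1}\mathbb E\langle t,Y_i\rangle^2\le s_m,\tag{3}$$

where

$$s_m=\min\big\{\Gamma_m,\ \|f_\varepsilon\|\sqrt{\Gamma_mw_m},\ \|h\|_\infty w_m\big\}.$$

Given $1\le m_n\le\log_2n$ and a positive penalty, the penalized estimator is

$$\tilde g=\hat g_{\hat m},\qquad\hat m\in\operatorname*{Argmin}_{1\le m\le m_n}\big[\gamma_n(\hat g_m)+\operatorname{pen}(m)\big].\tag{4}$$

Both theorems will follow from the bound

$$\sum_{m=1}^{m_n}\mathbb E\big(T_m-\tfrac14\operatorname{pen}(m)\big)_+\le\frac cn .\tag{5}$$

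## 3. The results

Let $\kappa_0=10^5$; we have not tried to make this number small. Put

$$\omega=\max\Big\{1-\delta,\ \frac{1+\delta}2\wedge1\Big\}.$$

The maximum is the first term when $\delta\le1/3$ and the second when $\delta>1/3$. One formula therefore covers the two cases distinguished in CT.

### 3.1. The independent framework

**Theorem 3.1.** *Assume* **A1**–**A4**, **A6** *and* **A7**. *Let*

$$\lambda_2=\begin{cases}\lambda_1^{1/2}(1+\pi^2)^{\gamma/2}\|f_\varepsilon\|A_0^{-1}(2\pi)^{-1/2}&\text{if }\delta\le1,\\ \lambda_1&\text{if }\delta>1,\end{cases}$$

*and define $\tilde g$ by (4) with*

$$\operatorname{pen}(m)=\kappa\,(\lambda_1+B\pi^\delta\lambda_2)\,\frac{D_m^{2\gamma+\omega}e^{2L_m}}n,\tag{6}$$

*where $\kappa\ge\kappa_0$. In the single case $\delta=1$, assume also that*

$$B^2D_{m_n}\le n\qquad\text{or}\qquad\kappa\ge\kappa_0B.\tag{7}$$

*Then, with a constant $c$ depending only on $f_\varepsilon$,*

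$$\mathbb E\|g-\tilde g\|^2\le3\min_{1\le m\le m_n}\big[\|g-g_m\|^2+\operatorname{pen}(m)\big]+\frac cn .\tag{8}$$

Condition (7) does not appear in CT. It is automatic when $B\le1$. It also holds for all large $n$ when $\operatorname{pen}(m_n)$ stays bounded, since then $D_{m_n}=O(\ln n)$. Without some such condition, no universal $\kappa$ exists at $\delta=1$.

**Proposition 3.1.** *For every $\kappa>0$ there are densities $g$ and $f_\varepsilon$ satisfying* **A4**, **A6** *and* **A7** *with $\delta=1$ such that, for independent data, $m_n=\lfloor\log_2n\rfloor$ and the penalty (6),*

$$\sup_n\mathbb E\|g-\tilde g\|^2=\infty .$$

*In particular (8) fails, whatever constants replace $3$ and $c$.*

**Remark 3.1.** We have corrected two misprints of CT, in both cases as in Comte, Rozenholc and Taupin (2006). The denominator of $u_t$ is printed in CT with $f_\varepsilon^*(-\xi)$, which is right only for symmetric noise. The constant $R$ is printed as the reciprocal of the value that their own computation of the variance gives.

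### 3.2. The β-mixing framework

**Theorem 3.2.** *Assume* **A1**, **A2**, **A3'**, **A4**, **A6** *and* **A7**, *and suppose that $\beta_k\le Ck^{-(1+\theta)}$ for all $k\ge1$, with $\theta>3$. Let*

$$\lambda_2^\star=\begin{cases}\lambda_1^{1/2}(1+\pi^2)^{\gamma/2}\|h\|_\infty^{1/2}\,b_1^{1/2}A_0^{-1}&\text{if }\delta\le1,\\ \lambda_1b_0&\text{if }\delta>1,\end{cases}$$

*and define $\tilde g$ by (4) with*

$$\operatorname{pen}(m)=\kappa\,(\lambda_1+B\pi^\delta\lambda_2^\star)\,b_0\,\frac{D_m^{2\gamma+\omega}e^{2L_m}}n,\tag{9}$$

*where $\kappa\ge\kappa_0$. If $\operatorname{pen}(m_n)\le C_0$, then (8) holds with a constant $c$ depending only on $f_\varepsilon$, $C$, $\theta$ and $C_0$.*

**Remark 3.2.** Here the case $\delta=1$ needs no proviso. Stationarity is not used beyond **A1**. The constant $c$ does not depend on $g$, although $\|h\|_\infty$ enters the penalty.

## 4. Proofs

In both proofs we write

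$$P_m=\frac{n\operatorname{pen}(m)}{\kappa_0},\qquad x_m=2L_m+(2\gamma+2)\ln D_m .$$

Since $\omega\ge1-\delta$ and $D_m\ge2$,

$$\Gamma_m\le P_m,\qquad x_m\ge1,\qquad\Gamma_me^{-x_m}\le\lambda_12^{-m}.\tag{10}$$

"For large $m$" means for $m_0\le m\le m_n$, where $m_0$ depends only on the quantities on which $c$ may depend. Recall that $n\ge D_m$. If $\delta>0$, then $x_m\le3L_m$ for large $m$.

### 4.1. Proof of Theorem 3.1: the i.i.d. case

**Step 1: reduction to (5).** Let $W=\max_{m\le m_n}\big(T_m-\frac14\operatorname{pen}(m)\big)_+$. We claim that, for every sample and every $m\le m_n$,

$$\|g-\tilde g\|^2\le2\|g-g_m\|^2+\tfrac52\operatorname{pen}(m)+2W.\tag{11}$$

By (2), $\|\hat g_{j'}\|^2-\|\hat g_j\|^2=\|\hat g_{j'}-\hat g_j\|^2$ whenever $j\le j'$.

If $\hat m\le m$, then (4) gives $\|\hat g_m-\tilde g\|^2\le\operatorname{pen}(m)$. Hence

$$\|g-\tilde g\|^2=\|g-g_m\|^2+\|g_m-\tilde g\|^2\le\|g-g_m\|^2+2T_m+2\operatorname{pen}(m),$$

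and (11) follows from $T_m\le\frac14\operatorname{pen}(m)+W$.

If $\hat m>m$, then $\tilde g-\hat g_m=(\Pi_{\hat m}-\Pi_m)\big[(\tilde g-g_{\hat m})+(g-g_m)\big]$, so (4) gives

$$4T_{\hat m}-4W\le\operatorname{pen}(\hat m)\le\operatorname{pen}(m)+\|\tilde g-\hat g_m\|^2\le\operatorname{pen}(m)+2T_{\hat m}+2\|g-g_m\|^2 .$$

Thus $T_{\hat m}\le\|g-g_m\|^2+\frac12\operatorname{pen}(m)+2W$. As $\|g-\tilde g\|^2\le\|g-g_m\|^2+T_{\hat m}$, we again obtain (11).

Since $\mathbb EW$ is at most the sum in (5), inequality (5) implies (8). This step did not use independence.

**Step 2: a deviation bound.**

**Lemma 4.1.** *Let $U_1,\dots,U_p$ be independent centered random vectors in a real separable Hilbert space, with sum $Q$. Let $V,\sigma,M>0$ satisfy*

$$\sum_l\mathbb E\|U_l\|^2\le V,\qquad\sum_l\sup_{\|u\|\le1}\mathbb E\langle u,U_l\rangle^2\le\sigma^2,\qquad\|U_l\|\le M .$$

*Let $x\ge1$ and $a=\max\{V,\ x\sigma^2,\ x^2M^2\}^{1/2}$. Then*

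$$\mathbb E\big(\|Q\|-5a\big)_+^2\le\max\{V,\sigma^2,M^2\}\,e^{-x}.$$

*Proof.* Put $\Phi(y)=(a^2+\|y\|^2)^{1/2}$ and $\mu=x/a$, so that $\mu M\le1$. Fix $y$ and let $u=y/\Phi(y)$, a vector of norm at most one. We have $\Phi(y+U_l)^2=\Phi(y)^2+2\langle y,U_l\rangle+\|U_l\|^2$. By concavity of the square root,

$$d:=\Phi(y+U_l)-\Phi(y)\le\langle u,U_l\rangle+\frac{\|U_l\|^2}{2a}.$$

Both $\mu d$ and $\mu\langle u,U_l\rangle$ lie in $[-1,1]$, the former because $\Phi$ is 1-Lipschitz. On this interval the exponential is increasing and 4-Lipschitz, and $e^z\le1+z+z^2$. Therefore

$$e^{\mu d}\le1+\mu\langle u,U_l\rangle+\mu^2\langle u,U_l\rangle^2+\frac{2\mu}a\|U_l\|^2 .$$

The linear term has mean zero. So, for every $y$,

$$\mathbb E\,e^{\mu\Phi(y+U_l)}\le e^{\mu\Phi(y)}\exp\Big(\mu^2\sup_{\|u\|\le1}\mathbb E\langle u,U_l\rangle^2+\frac{2\mu}a\mathbb E\|U_l\|^2\Big).$$

Integrating out $U_p,\dots,U_1$ in turn, and using $\Phi(0)=a$, we get

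$$\mathbb E\,e^{\mu\|Q\|}\le\mathbb E\,e^{\mu\Phi(Q)}\le\exp\big(\mu a+\mu^2\sigma^2+2\mu V/a\big)\le e^{4x}.$$

Finally $z_+^2\le e^z$ for all real $z$. With $z=\mu(\|Q\|-5a)$ this gives $\mathbb E(\|Q\|-5a)_+^2\le(a/x)^2e^{-x}$, and $(a/x)^2\le\max\{V,\sigma^2,M^2\}$. ∎

**Step 3: proof of (5).** By (3), $\mathbb ET_m\le\Gamma_m/n$, so the indices $m<m_0$ contribute at most $c/n$ to (5). Also $T_m\le4\Gamma_m$, so the indices with $\operatorname{pen}(m)\ge16\Gamma_m$ contribute nothing. We check below that the remaining indices satisfy

$$\text{(a)}\quad x_ms_m\le9P_m,\qquad\qquad\text{(b)}\quad x_m^2\Gamma_m\le100\,nP_m .$$

Apply Lemma 4.1 to $Y_1,\dots,Y_n$ with $V=n\Gamma_m$, $\sigma^2=ns_m$, $M^2=4\Gamma_m$ and $x=x_m$. By (10), (a) and (b), $a^2\le400\,nP_m$, whence $50a^2\le\frac14n^2\operatorname{pen}(m)$. Since $n^2T_m=\|Q\|^2\le50a^2+2(\|Q\|-5a)_+^2$, we obtain

$$\mathbb E\big(T_m-\tfrac14\operatorname{pen}(m)\big)_+\le\frac{8\Gamma_me^{-x_m}}n\le\frac{8\lambda_12^{-m}}n .$$

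Summing over $m$ gives (5).

*Verification of (a).*

- If $\delta=0$, then $w_m=\Gamma_m/D_m$, so $s_m\le\|f_\varepsilon\|D_m^{-1/2}P_m$. As $x_m=O(\ln D_m)$, (a) holds for large $m$.
- If $0<\delta\le1$, then $L_ms_m\le L_m\|f_\varepsilon\|\sqrt{\Gamma_mw_m}=\sqrt{2\pi}\,B\pi^\delta\lambda_2D_m^{2\gamma+(1+\delta)/2}e^{2L_m}\le3P_m$.
- If $\delta>1$, then $L_ms_m\le L_m\Gamma_m=B\pi^\delta\lambda_2D_m^{2\gamma+1}e^{2L_m}\le P_m$.

In the last two cases (a) follows from $x_m\le3L_m$.

*Verification of (b).*

- If $\delta<1$, then $nP_m/\Gamma_m\ge D_m^{\omega+\delta}$ with $\omega>\delta$, while $x_m^2=O(D_m^{2\delta}+\ln^2D_m)$. So (b) holds for large $m$.
- If $\delta=1$ and $B^2D_{m_n}\le n$, then $x_m^2\le9\pi^2B^2D_m^2\le100\,nD_m$, and $D_m\Gamma_m\le P_m$.
- If $\delta>1$, or if $\delta=1$ and $\kappa\ge\kappa_0B$, then $L_m\Gamma_m\le\pi P_m$. Together with $\operatorname{pen}(m)<16\Gamma_m$ this forces $L_m\le n$. Hence $x_m^2\Gamma_m\le9nL_m\Gamma_m\le9\pi nP_m$. ∎

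### 4.2. Proof of Theorem 3.2: the absolutely regular case

By Step 1 above it suffices to prove (5). The penalty (9) satisfies $b_0\Gamma_m\le P_m$. Lemma 5.2 states that, for every set $I$ of indices and every $t$ with $\|t\|\le1$,

$$\mathbb E\Big\|\sum_{i\in I}Y_i\Big\|^2\le4b_0\Gamma_m|I|,\qquad\mathbb E\Big\langle t,\sum_{i\in I}Y_i\Big\rangle^2\le v_m|I|,\tag{12}$$

where $v_m=\min\{4b_0\Gamma_m,\ 6\sqrt{b_1s_m\Gamma_m}\}$. In particular $\mathbb ET_m\le4b_0\Gamma_m/n$, so again only large $m$ matter.

**Step 1: the parameters.** Since $\theta>3$, we can fix $\alpha$ with $2/(1+\theta)<\alpha<1/2$. Let $q=\lceil n^\alpha\rceil$. We claim that, for large $m$,

$$\text{(a')}\quad x_mv_m\le18P_m,\qquad\qquad\text{(b')}\quad q^2x_m^2\le n .$$

Inequality (a') follows, as (a) did, from three bounds:

- if $\delta=0$, then $v_m\le6(b_1\|f_\varepsilon\|)^{1/2}D_m^{-1/4}P_m$;
- if $0<\delta\le1$, then $L_mv_m\le6L_m\sqrt{b_1\|h\|_\infty w_m\Gamma_m}=6B\pi^\delta\lambda_2^\star D_m^{2\gamma+(1+\delta)/2}e^{2L_m}\le6P_m$;
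- if $\delta>1$, then $L_mv_m\le4b_0L_m\Gamma_m\le4P_m$.

For (b'), note that the penalty increases with $m$, so $\lambda_1e^{2L_m}\le P_m\le C_0n$. Hence $x_m=O(\ln n)$ uniformly in $m\le m_n$. As $\alpha<1/2$, (b') holds once $n$ is large, and therefore once $m$ is large, because $n\ge2^m$.

**Step 2: blocks.** Cut $\{1,\dots,n\}$ into consecutive intervals of length $q$, the last one possibly shorter. Let $Q'$ and $Q''$ be the sums of the $Y_i$ over the odd-numbered and the even-numbered intervals. Put

$$r=5\sqrt{18\,nP_m},\qquad F(y)=(\|y\|-r)_+^2 .$$

Then $\|Q'+Q''\|^2\le8r^2+4F(Q')+4F(Q'')$ and $8r^2\le\frac14n^2\operatorname{pen}(m)$. Hence

$$\big(T_m-\tfrac14\operatorname{pen}(m)\big)_+\le\frac4{n^2}\big[F(Q')+F(Q'')\big].\tag{13}$$

We treat $Q'$; the same argument applies to $Q''$. Let $I_1,\dots,I_p$ be the odd-numbered intervals and $U_l=\sum_{i\in I_l}Y_i$. Let $\bar U_1,\dots,\bar U_p$ be copies of these vectors, independent of each other and of the data, with sum $\bar Q$.

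By (3) and (12), Lemma 4.1 applies to the $\bar U_l$ with $V=4b_0n\Gamma_m$, $\sigma^2=nv_m$, $M^2=4q^2\Gamma_m$ and $x=x_m$. By (a') and (b'), $a^2\le18\,nP_m$ and $\max\{V,\sigma^2,M^2\}=V$. With (10), this gives

$$\mathbb EF(\bar Q)\le4b_0\lambda_1n2^{-m}.\tag{14}$$

**Step 3: replacing the blocks.** Let $H_l=\sum_{j<l}U_j+\sum_{j>l}\bar U_j$. Since $H_l+U_l=H_{l+1}+\bar U_{l+1}$,

$$F(Q')-F(\bar Q)=\sum_{l=1}^p\big[F(H_l+U_l)-F(H_l+\bar U_l)\big].$$

To bound the mean of the $l$-th term, condition on $z=\sum_{j>l}\bar U_j$ and apply (1) with

$$\zeta=\sum_{j<l}U_j,\qquad\eta=U_l,\qquad G(\zeta,\eta)=F(\zeta+z+\eta)-F(\zeta+z).$$

The intervals $I_l$ are separated by $q$ indices, so $\beta(\zeta,\eta)\le\beta_q$. All arguments of $F$ lie in the ball of radius $2n\sqrt{\Gamma_m}$, on which $F$ is $4n\sqrt{\Gamma_m}$-Lipschitz. As $\|\eta\|\le2|I_l|\sqrt{\Gamma_m}$, we have $|G|\le8n\Gamma_m|I_l|$. Summing over $l$,

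$$\mathbb EF(Q')\le\mathbb EF(\bar Q)+16n^2\Gamma_m\beta_q .\tag{15}$$

Now (13), (14), (15) and $\Gamma_m\le C_0n$ give, for large $m$,

$$\mathbb E\big(T_m-\tfrac14\operatorname{pen}(m)\big)_+\le\frac{32\,b_0\lambda_12^{-m}}n+128\,C_0C\,n^{1-\alpha(1+\theta)} .$$

There are at most $\log_2n$ indices, and $\alpha(1+\theta)>2$. Summing over $m$ proves (5). ∎

## 5. Appendix

**Lemma 5.1.** *We have $\|k_m\|^2\le\Gamma_m$, and the bounds (3) hold.*

*Proof.* By **A7**, for $0\le y\le1$,

$$|k_m^*(\pm\pi D_my)|^2\le w_m\,e^{-2L_m(1-y^\delta)}\le w_m\,e^{-2L_m(\delta\wedge1)(1-y)}\le w_m .$$

By Parseval's formula, $\|k_m\|^2=D_m\int_0^1|k_m^*(\pi D_my)|^2dy$. This is at most $D_mw_m$ if $\delta=0$, and at most $D_mw_m/(2L_m(\delta\wedge1))$ if $\delta>0$. In each case the bound equals $\Gamma_m$. The vector $Y_i$ is obtained by centering a vector of norm $\|k_m\|$, which gives the first two inequalities of (3).

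For $\|t\|\le1$, let $\phi(z)=\langle t,k_m(\cdot-z)\rangle$. Then $\|\phi\|_\infty^2\le\Gamma_m$ by the Cauchy–Schwarz inequality, and $\|\phi\|^2\le\|k_m^*\|_\infty^2\le w_m$ by Parseval's formula. Therefore

$$\mathbb E\langle t,Y_i\rangle^2\le\int\phi^2h\le\min\big\{\|\phi\|_\infty^2,\ \|h\|\,\|\phi\|_\infty\|\phi\|,\ \|h\|_\infty\|\phi\|^2\big\}\le s_m .\qquad∎$$

**Lemma 5.2.** *The bounds (12) hold.*

*Proof.* Apply (1) to the pair $(Z_i,Z_j)$, first with $G(z,z')=\langle k_m(\cdot-z),k_m(\cdot-z')\rangle$ and then with $G(z,z')=\phi(z)\phi(z')$. Both functions are bounded by $\Gamma_m$. Together with (3) and the Cauchy–Schwarz inequality, this gives

$$|\mathbb E\langle Y_i,Y_j\rangle|\le2\Gamma_m\beta_{|i-j|},\qquad|\mathbb E\langle t,Y_i\rangle\langle t,Y_j\rangle|\le\min\{s_m,\ 2\Gamma_m\beta_{|i-j|}\}.$$

Summing the first inequality over $i,j\in I$ bounds both expectations in (12) by $4b_0\Gamma_m|I|$. For the second inequality, take any real $N>0$ and separate the lags with $k+1\le N$ from the others:

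$$\sum_{k\ge0}\min\{s_m,\ 2\Gamma_m\beta_k\}\le Ns_m+\frac{2\Gamma_mb_1}N .$$

The minimum of the right side over $N$ is $2\sqrt{2b_1s_m\Gamma_m}$. The sum over $i,j\in I$ is at most $2|I|$ times this, and $4\sqrt2\le6$. ∎

**Proof of Proposition 3.1.** Let $N=\lceil600\kappa\rceil$, and choose $B\ge2$ so large that $e^{2\pi B}>(20B^2)^N$. Let $g$ be uniform on $[0,1]$, and let $f_\varepsilon$ be the mixture of Cauchy densities with

$$f_\varepsilon^*(\xi)=B^{-1}e^{-B|\xi|}+(1-B^{-1})e^{-B^3|\xi|}.$$

Then **A7** holds with $\gamma=0$, $\delta=1$ and $A_0=1/B$, so $\lambda_1=B/(2\pi)$. A Cauchy density of scale $b$ has norm $(2\pi b)^{-1/2}$. Hence $\|f_\varepsilon\|\le B^{-3/2}$ and $\lambda_2\le\lambda_1/B$. Take $n=ND_m$ with $m\to\infty$. Then $m\le m_n$ and

$$\operatorname{pen}(m)\le5\kappa D_m\Gamma_m/n\le\Gamma_m/120 .$$

The set $J=\{z\in[-1,1]:\operatorname{dist}(\pi D_mz,2\pi\mathbb Z)\le1/2\}$ has Lebesgue measure $1/\pi$. On $[-1,1]$ we have $h\ge1/(\pi(B^2+4))\ge1/(2\pi B^2)$. So all the $Z_i$ fall in $J$ with probability at least $(20B^2)^{-n}$.

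Work on this event, and let $\xi\in[\pi D_m-1/B,\ \pi D_m]$. Then $\cos(\xi Z_i)\ge\cos1>1/2$ for every $i$. For $m$ large enough we also have $f_\varepsilon^*(\xi)\le2B^{-1}e^{1-\pi BD_m}$. Consequently

$$\|\hat g_m\|^2=\frac1\pi\int_0^{\pi D_m}\frac{\big|n^{-1}\sum_je^{i\xi Z_j}\big|^2}{f_\varepsilon^*(\xi)^2}\,d\xi\ \ge\ \frac{Be^{2\pi BD_m}}{16\pi e^2}=\frac{\Gamma_m}{8e^2}\ge\frac{\Gamma_m}{60}.$$

By (2) and (4), $\|\tilde g\|^2\ge\|\hat g_m\|^2-\operatorname{pen}(m)\ge\Gamma_m/120$ on the same event. Thus

$$\mathbb E\|\tilde g\|^2\ge\frac{\lambda_1}{120}\Big(e^{2\pi B}(20B^2)^{-N}\Big)^{D_m}\longrightarrow\infty,$$

and the risk is unbounded. The right side of (8) stays bounded, as one sees by taking $m=1$ in the minimum. ∎

## References

[1] Berbee, H.C.P. (1979) *Random walks with stationary increments and renewal theory.* Mathematical Centre Tracts, Amsterdam.

[2] Birgé, L. and Massart, P. (1997) From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, Springer, New York, 55–87.

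[3] Bryc, W. (1982) On the approximation theorem of Berkes and Philipp. *Demonstratio Math.* **15**, 807–815.

[4] Comte, F., Dedecker, J. and Taupin, M.-L. (2008) Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87–112. arXiv:math/0606166.

[5] Comte, F. and Johannes, J. (2012) Adaptive functional linear regression. *Ann. Statist.* **40**, 2765–2797.

[6] Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006) Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.* **34**, 431–452. arXiv:math/0601091.

[7] Comte, F. and Taupin, M.-L. Penalized contrast estimator for density deconvolution with mixing variables. Preprint. (Cited as CT.)

[8] Delyon, B. (1990) Limit theorem for mixing processes. Tech. Report 546, IRISA, Rennes.

[9] Duval, C. and Kappus, J. (2018) An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

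[10] Janz, D. (2026) Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

[11] Mirzaei, E., Maurer, A., Kostic, V.R. and Pontil, M. (2025) An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826.

[12] Pensky, M. and Vidakovic, B. (1999) Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27**, 2033–2053.

[13] Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

[14] Rakhlin, A. and Sridharan, K. (2015) On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

[15] Scricciolo, C. (2026) Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

[16] Talagrand, M. (1996) New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563.

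[17] Viennet, G. (1997) Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467–492.

[18] Yu, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94–116.
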